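\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\def\bib{\vskip8pt\par\noindent\hangindent=0.5 true cm\hangafter=1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ty}{\tilde y}
\newcommand{\head}[1]{\vspace{0.35cm}\noindent{\bf #1}}
\newcommand{\pf}[1]{\vspace{0.35cm}\noindent{\em #1}:}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\LARGE Projection probabilities as model averaging weights\\[3mm] in Gaussian regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Projecting posterior draws from a full regression model with a sparsity penalty puts a probability on every submodel. We study these probabilities as weights for averaging the flat-prior predictive densities of the submodels, in the Gaussian linear model with known variance. Let $t$ be the size of the future sample relative to the observed one, and $v$ the variance of the draws relative to the flat-prior posterior. For every design, mean and norm penalty, we bound the Kullback-Leibler risk by the squared bias of a fit whose penalty is smaller by the factor $1+\sqrt{tv}$, plus a remainder measuring the complexity of the projected models. For the lasso with $s=o(p)$ active predictors and a design that is asymptotically isometric on sparse vectors, the choice $v=t$ with a randomized penalty attains the minimax risk $\{t/(1+t)\}s\log(p/s)$, including the constant, without knowledge of $s$. This covers Gaussian random designs with $p\gg n$ and $s\log(p/s)=o(n)$. In orthonormal designs, predicting from any single selected submodel loses a factor $1+t$, and no other $v$ is minimax with a nonrandom penalty. In orthonormal factorial designs, garotte projections are asymptotically minimax for sufficiently sparse hereditary models.
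\end{abstract}

\noindent
{\it Keywords}: Kullback-Leibler projection, lasso, minimax risk, model averaging, non-negative garotte, predictive density.

\section{Introduction}

Projection methods separate the fitting of a Bayesian regression model from its simplification. Dupuis and Robert (2003) fit the full model and project its posterior onto subsets of the covariates. Nott and Leng (2009) replaced the subsets by lasso and garotte constraints, so that each posterior draw selects its own submodel. This gives a distribution on the model space with no prior on that space and no search through it. They proposed using it much as one uses posterior model probabilities, while cautioning that it lacks their interpretation. Their theorem shows that, in fixed dimension, it concentrates on the true model. That leaves open whether the probabilities are any good when the data cannot identify the model, which is when they are needed.

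In this paper we apply the usual test for model probabilities, the logarithmic score of the average that they define (Raftery and Zheng, 2003). We work with Gaussian responses of known variance and give each submodel its flat-prior predictive density. The main result is an oracle inequality valid for every design and every norm penalty. Up to a remainder for model complexity, it says that averaging over projected models is as good as lowering the penalty. When the spread of the draws matches the size of the future sample, the leading term is the bias of an estimator that has already seen the future data.

The inequality is sharp enough to give exact minimaxity. If the design is asymptotically isometric on sparse vectors, the lasso projection probabilities attain the minimax risk over sparse coefficients, with the right constant. To first order, no Bayesian model average then has smaller maximum risk, whatever its prior. For predicting a replicate of the data, the draws that achieve this are those of the ordinary flat-prior posterior. We also give the probabilities an exact interpretation, as a forecast of which model will be selected once the future data arrive.

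Projection methods have been developed further by Tran {\it et al.} (2012), Hahn and Carvalho (2015) and Piironen {\it et al.} (2020). The closest theory is that of Pal and Ghosal (2024a, 2024b), who study coverage, contraction and selection consistency for lasso projections of a conjugate posterior. Those results do not assess the weights given to competing models. Under a flat prior the weights equal parametric bootstrap selection frequencies, so our results also support the bootstrap weights of Buckland {\it et al.} (1997). Oracle inequalities are well known for exponential weights (Leung and Barron, 2006; Rigollet and Tsybakov, 2012). Their proofs use the explicit form of the weights, and no such form is available here.

The minimax risk for sparse predictive density estimation was found by Mukherjee and Johnstone (2015) in the Gaussian sequence model. In that model, with known sparsity, it is attained by certain discrete priors (Mukherjee and Johnstone, 2022) and by the horseshoe (Zhai and Ro\v{c}kov\'a, 2026). Ro\v{c}kov\'a (2023) obtains adaptive rates for spike-and-slab priors, including in regression, without the sharp constant. We obtain the constant adaptively and with more predictors than observations, in the design regime that Su and Cand\`es (2016) considered for point estimation.

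Section 2 defines the method and Section 3 gives its interpretation as a forecast. The oracle inequality is in Section 4. Sections 5 and 6 apply it to ``large $p$, small $n$'' problems and to structured selection, and Section 7 concludes. All proofs are in the Appendix.

\section{Projection approaches to model averaging}

\subsection{Method of Nott and Leng}

Let $y=\mu+\epsilon$ with $\epsilon\sim N(0,I_n)$, and let $X$ be an $n\times p$ design with columns $x_j$. We write $\|\cdot\|$ for the Euclidean norm. Given a norm $\Omega$ on $\mathbb R^p$ and $\lambda>0$, the Kullback-Leibler projection of a mean vector $z$ is, in penalized form,
\begin{equation}
\beta'(z)=\arg\min_\beta\ \tfrac12\|z-X\beta\|^2+\lambda\Omega(\beta). \label{proj}
\end{equation}
If there are several minimizers we take the shortest. The lasso (Tibshirani, 1996) has $\Omega(\beta)=\|\beta\|_1$. Other examples are the adaptive lasso with fixed weights and the group lasso. The fit, residual and selected model are
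$$f(z)=X\beta'(z),\qquad u(z)=z-f(z),\qquad A(z)=\{j:\beta_j'(z)\ne0\}.$$
The Jacobian of $f$, which exists almost everywhere, is denoted by $J$.

We apply (\ref{proj}) to draws $z=y+\sqrt v Z$, where $Z\sim N(0,I_n)$ is independent of $y$. Only the component of $z$ in the column space of $X$ affects $\beta'(z)$. Hence $v=1$ corresponds to the posterior under a flat prior on that space. Zellner's $g$-prior corresponds to $v=1+1/g$, after rescaling $\lambda$. Any $v>0$ can be obtained by raising the likelihood to the power $1/v$. The induced model probabilities are
$$w(A|y)=\Pr\{A(y+\sqrt vZ)=A\mid y\}.$$

\subsection{Averaging with the induced probabilities}

We wish to predict $\ty\sim N(\mu,I_n/t)$, independent of $y$. For integer $t$ this is the mean of $t$ replicates of the experiment, but any $t>0$ is allowed. Put $\tau=t/(1+t)$. The risk of a predictive density $q$ is
$$R(\mu,q)=E\,\KL\{N(\mu,I_n/t)\,\|\,q(\cdot|y)\}.$$

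Let $P_A$ be the orthogonal projection onto the span of $\{x_j:j\in A\}$, and let $Q_A=I-P_A$. The flat-prior predictive density $q_A$ of model $A$ is that of $N(P_Ay,P_A+I/t)$. It is also the density that Nott and Leng suggest for a fixed subset, when the full model has a flat prior. Its loss given $y$ is
\begin{equation}
\ell_A=\frac t2\|Q_A\mu\|^2+\frac\tau2\|P_A\epsilon\|^2+\frac{\tr P_A}2\{\log(1+t)-\tau\}. \label{loss}
\end{equation}
The object of study is the model average
\begin{equation}
q_{\lambda,v}(\ty|y)=\sum_A w(A|y)\,q_A(\ty|y). \label{avg}
\end{equation}
The penalty determines only the weights in (\ref{avg}), and does not shrink the coefficients within a model. To avoid choosing $\lambda$ we also use a random point on the solution path:
\begin{equation}
\bar q_v=\sum_{i\ge1}\frac{q_{\lambda_i,v}}{i(i+1)},\qquad \lambda_i=i\sqrt{1+v}. \label{path}
\end{equation}

\section{Computation and predictive inference}

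An exact sample from (\ref{avg}) or (\ref{path}) requires one penalized fit to find $A$ and one least squares fit to sample from $q_A$. No Markov chain is involved.

The choice $v=t$ has a special meaning. Once $\ty$ is observed we could compute the pooled estimate
$$\hat\beta=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\tfrac t2\|\ty-X\beta\|^2+\lambda\Omega(\beta)=\frac{\beta'(y+t\ty)}{1+t}.$$
Put $\hat\mu=X\hat\beta$ and $\hat J=J(y+t\ty)$, and define
$$q^\circ_\lambda(\ty|y)=\Big(\frac t{2\pi}\Big)^{n/2}\exp\Big(-\frac t2\|\ty-\hat\mu\|^2\Big)\det(I-\tau\hat J).$$

\head{Proposition 1.} {\it For every $X$, $\Omega$, $\lambda$ and $y$, the function $q^\circ_\lambda(\cdot|y)$ is a probability density. If $\ty$ has this density, then $\hat\beta$ has the distribution of the projection $\beta'(y+\sqrt tZ)$. Moreover}
\begin{equation}
R(\mu,q_\lambda^\circ)=\frac t2E\|\hat\mu-\mu\|^2-E\{\tau\tr\hat J+\log\det(I-\tau\hat J)\}. \label{ident}
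\end{equation}

Thus for $v=t$ the weight $w(A|y)$ is the probability, under the forecast $q^\circ_\lambda$, that the enlarged data set will select model $A$. This reading is in the spirit of predictive resampling (Fong {\it et al.}, 2023). The density resembles sequential normalized maximum likelihood (Roos and Rissanen, 2008), and related changes of variables for perturbed optimization appear in Bardsley {\it et al.} (2014) and Zhou (2014).

The density $q^\circ_\lambda$ is not a model average, because in it the model and the future noise are dependent. The next section shows that the average (\ref{avg}) nevertheless satisfies a bound much like (\ref{ident}).

\section{An oracle inequality}

Let $\xi=\epsilon+\sqrt vZ$ be the total noise in a draw. For $m\in\mathbb R^n$ put
$$k(m)=\max\big\{E|A(m+\xi)|,\ E\|P_{A(m+\xi)}\epsilon\|^2\big\}.$$
This is the expected size of the projected model when the mean is $m$, or the noise absorbed by refitting that model if this is larger.

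\head{Theorem 1.} {\it Let the design $X$, the norm $\Omega$ and the mean $\mu\in\mathbb R^n$ be arbitrary, and let $\lambda,t,v,\eta>0$. Put $c=1+\sqrt{tv}$, and let $b=f(c\mu)/c$ be the fit to the noise-free vector $\mu$ with penalty $\lambda/c$. Then
\begin{equation}
R(\mu,q_{\lambda,v})\le(1+\eta)^2\,\frac t2\,\|\mu-b\|^2+C\sup_{\alpha\ge0}k(\mu+\alpha b), \label{oracle}
\end{equation}
where $C=(1+\eta)^2(1+1/v)+2/\eta^2+\log c+\frac12\log(1+t)$.}

\vspace{0.35cm}
The mean need not be sparse or lie in the column space of $X$, and $C$ does not depend on $n$, $p$, $X$ or $\Omega$. The bound is useful when $\lambda$ is large enough to suppress the noise, so that the last term is small.

The following informal argument shows what is gained. Suppose a penalty $\lambda_0$ suppresses noise of unit variance. The draws contain more noise and need $\lambda=\lambda_0\sqrt{1+v}$. However, (\ref{oracle}) charges only the bias at the penalty
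$$\lambda_0\,\frac{\sqrt{1+v}}{1+\sqrt{tv}}.$$
By the Cauchy-Schwarz inequality this is smallest at $v=t$, where it equals $\lambda_0/\sqrt{1+t}$. That is the penalty appropriate to the mean of the past and future data together.

The gain comes from models that few draws select, so it is lost if one simply averages the losses $\ell_A$. The proof instead moves the draws to a region where such models are selected, and pays for the move in relative entropy.

\section{``Large $p$, small $n$'' problems and minimaxity}

In this section $\Omega(\beta)=\|\beta\|_1$, the columns of $X$ have unit length, and $\mu=X\beta$ with $\beta$ in the set $\Theta_s$ of vectors having at most $s$ nonzero entries. We let $p\to\infty$ with $s\ge1$ and $s/p\to0$, keeping $t$ and $v$ fixed. Let $\bar s\le p$ be integers with $\bar s/s\to\infty$. Our first result uses two standard conditions (see van de Geer and B\"uhlmann, 2009).
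\begin{itemize}
\item[1.] There is a constant $\Lambda$ with $\|Xh\|^2\le\Lambda\|h\|^2$ for all $h\in\Theta_{\bar s}$.
\item[2.] The compatibility constant
$$\phi=\inf\big\{\sqrt s\,\|Xh\|/\|h_S\|_1:\ |S|\le s,\ h\ne0,\ \|h_{S^c}\|_1\le\|h_S\|_1\big\}$$
is bounded away from zero.
\end{itemize}

\head{Theorem 2.} {\it Under Conditions 1 and 2,}
$$\sup_{\beta\in\Theta_s}R(X\beta,\bar q_v)\le\{1+o(1)\}\,\frac{t(1+v)}{(1+\sqrt{tv})^2}\,\frac{s\log(p/s)}{\phi^2}.$$

No irrepresentable condition or lower bound on the nonzero coefficients is assumed, so consistent selection may be impossible.

Call a sequence of matrices $X$ {\it nearly isometric} if, for some $\delta\to0$,
$$(1-\delta)\|h\|^2\le\|Xh\|^2\le(1+\delta)\|h\|^2\quad\mbox{for all }h\in\Theta_{2\bar s}.$$
Whenever $s\log(p/s)/n\to0$, a matrix of independent Gaussian entries with normalized columns has this property with probability tending to one, for suitable $\bar s$ and $\delta$ (Baraniuk {\it et al.}, 2008).

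We also consider prediction at new covariate values, where $\ty\sim N(\tilde X\beta,I)$ for a known matrix $\tilde X$. In that case, for $|A|\le\bar s$, we take $q_A$ to be the flat-prior predictive density of this $\ty$ under model $A$. A projected model with more than $\bar s$ predictors is replaced by a model drawn from the distribution $\pi_0(B)\propto2^{-|B|}\binom p{|B|}^{-1}$, $|B|\le\bar s$.

\head{Theorem 3.} {\it If $X$ is nearly isometric, then
\begin{equation}
\sup_{\beta\in\Theta_s}R(X\beta,\bar q_t)\ \sim\ \inf_q\sup_{\beta\in\Theta_s}R(X\beta,q)\ \sim\ \frac t{1+t}\,s\log(p/s), \label{minimax}
\end{equation}
where the infimum is over all predictive densities. The mixture $\sum_i q^\circ_{\lambda_i}/\{i(i+1)\}$ with $\lambda_i=i\sqrt{1+t}$ attains the same risk. If $\tilde X/\sqrt t$ is also nearly isometric, then (\ref{minimax}) holds for prediction at the new covariates $\tilde X$.}

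\vspace{0.35cm}
The average $\bar q_t$ does not depend on $s$, and for new covariates it uses only the upper bound $\bar s$. For $t=1$ it uses the flat-prior posterior without any adjustment. If that posterior is used for another $t$, Theorem 2 shows that the ratio to the minimax risk is asymptotically at most $2(1+t)/(1+\sqrt t)^2\le2$.

The next result shows that both the averaging and the choice $v=t$ are needed.

\head{Theorem 4.} {\it Let $X=I_p$.

(a) For every selection rule $\hat A=\hat A(y)$,
$$\sup_{\beta\in\Theta_s}R(\beta,q_{\hat A})\ge\{1-o(1)\}\,t\,s\log(p/s).$$

(b) For fixed $v>0$ with $v\ne t$ and every nonrandom sequence of penalties $\lambda$,}
$$\liminf_{p\to\infty}\ \frac{\sup_{\beta\in\Theta_s}R(\beta,q_{\lambda,v})}{\tau s\log(p/s)}>1.$$

Part (a) is the analogue for selected submodels of the inefficiency of plug-in densities found by Mukherjee and Johnstone (2015). Ignoring model uncertainty at least doubles the maximum risk for a replicate, and the factor grows without bound with $t$. The projection probabilities recover all of this loss.

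\section{Structured variable selection}

Suppose the predictors are ordered by an acyclic parent relation. A model is {\it hereditary} if it contains all parents of each of its members. Let
$$H=\{\theta\in[0,\infty)^p:\ \theta_i\le\theta_j\mbox{ whenever $j$ is a parent of $i$}\}.$$
Following Yuan {\it et al.} (2009), Nott and Leng enforce heredity by multiplying each draw by garotte factors $\theta\in H$. We consider orthonormal designs, and so take $X=I_p$. In penalized form the projected model is then the support of
\begin{equation}
\arg\min_{\theta\in H}\ \tfrac12\sum_jz_j^2(1-\theta_j)^2+\lambda^2\sum_j\theta_j. \label{garotte}
\end{equation}
Define $\bar q_t$ by (\ref{avg}) and (\ref{path}), using these models. Although the penalty on the coefficients now depends on the draw, we show that the selected model agrees with that of a fixed norm, so Theorem 1 applies.

\head{Theorem 5.} {\it Let $X=I_p$ and fix $t$. Suppose that at most $D$ predictors have no parent and that each predictor is a parent of at most $D$ others, where $D\to\infty$. Uniformly over $p$, $s\ge1$ and $\beta$ supported in a hereditary set of size at most $s$,
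$$R(\beta,\bar q_t)\le\{1+o(1)\}\,\frac t{1+t}\,s\log D.$$
If exactly $D$ predictors have no parent and $\log s=o(\log D)$, this is asymptotically the minimax risk over such $\beta$.}

\vspace{0.35cm}
For example, take a full two-level factorial experiment with $D$ factors and interactions of all orders, so that $p=2^D-1$, and let $\log s=o(\log D)$. Heredity lowers the minimax risk from $\tau sD\log2$ to $\tau s\log D$, and the garotte projection attains the lower value.

\section{Conclusion}

For sparse Gaussian regression with a nearly isometric design, the model probabilities obtained by projecting posterior draws are asymptotically minimax weights for prediction, provided the spread of the draws matches the future sample size. The oracle inequality behind this holds for all designs and norms.

Several questions remain. For strongly correlated designs Theorem 2 has the extra factor $\phi^{-2}$, and we do not claim minimaxity there. Unknown variances and generalized linear models are not treated. Finally, the theorems concern the exact weights. The average is easy to sample, but models of very small weight contribute to its score, so an average over a modest number of simulated models need not share its guarantees.

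\section*{Appendix}

Throughout, $\sigma^2=1+v$, so that $\xi\sim N(0,\sigma^2I)$. We use Stein's identity $E\ip\xi{g(\xi)}=\sigma^2E\operatorname{div}g(\xi)$ for Lipschitz maps $g$. We also use the Gaussian concentration inequality $\Pr\{g(\xi)\ge Eg(\xi)+x\}\le\exp\{-x^2/(2\sigma^2)\}$ for real $1$-Lipschitz $g$ and $x\ge0$.

\head{Lemma 1.} {\it Let $K=\{u:\ip u{X\beta}\le\lambda\Omega(\beta)\mbox{ for all }\beta\}$.

(a) We have $u(z)\in K$, $\ip{u(z)}{f(z)}=\lambda\Omega(\beta'(z))$ and $\ip{u(z)-u(z')}{f(z)-f(z')}\ge0$. The maps $u$ and $f$ are $1$-Lipschitz.

(b) For $\alpha>0$ let $\Psi_\alpha(z)=u(z)+\alpha f(z)$. Then $\beta'(\Psi_\alpha(z))=\alpha\beta'(z)$. Hence $\Psi_\alpha$ preserves $u$ and $A$, and is a Lipschitz bijection with inverse $\Psi_{1/\alpha}$.

(c) For almost every $z$, $J(z)$ is symmetric, $0\preceq J(z)\preceq P_{A(z)}$ and $J(z)f(z)=f(z)$.}

\pf{Proof} A vector $\beta$ minimizes (\ref{proj}) exactly when $u=z-X\beta$ satisfies $u\in K$ and $\ip u{X\beta}=\lambda\Omega(\beta)$. Then $\ip{u'-u}{z-u}\le0$ for all $u'\in K$, so $u(z)$ is the Euclidean projection of $z$ onto $K$. This gives (a). The same criterion shows that multiplication by $\alpha$ maps the minimizers at $z$ onto those at $\Psi_\alpha(z)$, which gives (b).

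The map $f$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,K)$. So $J$ is symmetric with $0\preceq J\preceq I$ almost everywhere. The Lipschitz map $Q_Af$ vanishes on $\{z:A(z)=A\}$, so its derivative $Q_AJ$ vanishes almost everywhere on that set. There $J=P_AJP_A\preceq P_A$. Differentiating $f(\Psi_\alpha(z))=\alpha f(z)$ at $\alpha=1$ gives $Jf=f$. \done

\pf{Proof of Proposition 1} Put $z=\Psi_{1/(1+t)}(y+t\ty)=y+t(\ty-\hat\mu)$. By Lemma 1, $\ty\mapsto z$ is a bi-Lipschitz bijection with Jacobian $t(I-\tau\hat J)$, and $\beta'(z)=\hat\beta$. By change of variables, $q_\lambda^\circ$ is the density of $\ty$ when $z\sim N(y,tI)$. This proves the first two claims. The logarithm of the ratio of the true density to $q_\lambda^\circ$ is
$$\frac t2\|\hat\mu-\mu\|^2-t\ip{\ty-\mu}{\hat\mu-\mu}-\log\det(I-\tau\hat J).$$
Since $\partial\hat\mu/\partial\ty=\tau\hat J$, Stein's identity gives (\ref{ident}). \done

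\pf{Proof of Theorem 1} Write $a=\sqrt{tv}=c-1$, $d=\mu-b$ and $k=\sup_{\alpha\ge0}k(\mu+\alpha b)$. For $M\ge1$ define
$$m_M=d+Mb,\qquad W=m_M+\xi,\qquad r=Mb-f(W).$$
We abbreviate $J=J(W)$ and $Q=Q_{A(W)}$. All of these depend on $M$, and $E\tr J\le E|A(W)|\le k$.

{\it Step 1: moving the draws.} For any distribution $\nu_y$ of $z$ given $y$, Jensen's inequality gives
$$-\log q_{\lambda,v}(\ty|y)\le\KL\{\nu_y\,\|\,N(y,vI)\}-\int\log q_{A(z)}(\ty|y)\,\nu_y(\mathrm dz).$$
Take $\nu_y$ to be the conditional distribution of
$$z^*=\Psi_{1/M}(W)=y+\sqrt vZ+(1-1/M)r.$$
By Lemma 1(b), $A(z^*)=A(W)$. By change of variables,
$$E\,\KL\{\nu_y\,\|\,N(y,vI)\}=E\left[\frac{\|\sqrt vZ+(1-1/M)r\|^2-v\|Z\|^2}{2v}-\log\det\{I-(1-1/M)J\}\right].$$
Stein's identity gives $E\ip Zr=-\sqrt v\,E\tr J\le0$. By Lemma 1(c) the determinant is at least $M^{-|A(W)|}$. Therefore
\begin{equation}
R(\mu,q_{\lambda,v})\le\frac{E\|r\|^2}{2v}+k\log M+E\ell_{A(W)}. \label{var}
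\end{equation}
Substituting (\ref{loss}) and using $t=a^2/v$, we obtain
\begin{equation}
R(\mu,q_{\lambda,v})\le\frac{E\|r\|^2+E\|aQ\mu\|^2}{2v}+k\log M+\frac k2\log(1+t). \label{step1}
\end{equation}

{\it Step 2: a bound uniform in $M$.} We have $u(c\mu)=cd$ and $f(c\mu)=cb$. By Lemma 1(b) the point $cd+Mb$ has residual $cd$ and fit $Mb$. The point $W$ has residual $d+\xi+r$ and fit $Mb-r$. Applying Lemma 1(a) to these two points gives
\begin{equation}
\|r\|^2\le a\ip dr-\ip\xi r. \label{mono}
\end{equation}
Now $-E\ip\xi r=\sigma^2E\tr J\le\sigma^2k$. Expanding the square, it follows that for every $M\ge1$
\begin{equation}
E\|r\|^2+E\|ad-r\|^2\le\Gamma^2,\qquad\mbox{where }\Gamma^2=a^2\|d\|^2+2\sigma^2k. \label{step2}
\end{equation}
For later use, (\ref{mono}) with $\xi=0$ gives $\|r\|\le a\|d\|$, and hence
\begin{equation}
\|u(m_M)\|\le c\|d\|\qquad(M\ge1). \label{ray}
\end{equation}

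{\it Step 3: choice of $M$.} For fixed $\xi$ the vector $r$ is Lipschitz in $M$, with derivative $(I-J)b$ for almost every $(M,\xi)$. Since $Mb=r+f(W)$ and $(I-J)f(W)=0$, this derivative equals $(I-J)r/M$. As $I-J\succeq Q$,
$$\frac{\partial}{\partial M}\|r\|^2=\frac2M\ip r{(I-J)r}\ge\frac2M\|Qr\|^2.$$
Integrate from $M=c$ to $M=c\exp(2/\eta^2)$ and take expectations. By (\ref{step2}),
$$\int_c^{c\exp(2/\eta^2)}E\|Qr\|^2\,\frac{\mathrm dM}M\le\frac{\Gamma^2}2.$$
So there is a nonrandom $M$ in this interval with $E\|Qr\|^2\le\eta^2\Gamma^2/4$. Fix this $M$.

{\it Step 4: conclusion.} Since $Qf(W)=0$ we have $Qb=Qr/M$, so
$$aQ\mu=Q(ad-r)+(1+a/M)Qr,$$
where $1+a/M\le2$. By Minkowski's inequality and (\ref{step2}),
$$\big(E\|r\|^2+E\|aQ\mu\|^2\big)^{1/2}\le\Gamma+2\big(E\|Qr\|^2\big)^{1/2}\le(1+\eta)\Gamma.$$
Finally $\Gamma^2/(2v)=t\|d\|^2/2+(1+1/v)k$ and $\log M\le\log c+2/\eta^2$. Substitution in (\ref{step1}) gives (\ref{oracle}). \done

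\vspace{0.35cm}
To bound $k(m)$ we use the following fact. For any random model $A$ and any nonrandom weights $\pi\ge0$ with $\sum_B\pi(B)\le1$,
\begin{equation}
E\|P_A\epsilon\|^2\le2E|A|+4E\log\{1/\pi(A)\}. \label{code}
\end{equation}
Indeed $E\exp(\|P_B\epsilon\|^2/4)\le e^{|B|/2}$ for fixed $B$. Summing over $B$ gives $E\{\pi(A)\exp(\|P_A\epsilon\|^2/4-|A|/2)\}\le1$, and Jensen's inequality yields (\ref{code}).

From here until the proof of Theorem 5, $L=\{2\log(p/s)\}^{1/2}$.

\head{Lemma 2.} {\it In the setting of Section 5 assume Condition 1. Fix $\eta,C_0>0$ and let $\lambda=\sigma\lceil(1+2\eta)L\rceil$. Uniformly over $m$ with $\|u(m)\|\le C_0\lambda\sqrt s$,}
$$E|A(m+\xi)|=O(s),\qquad E\|f(m+\xi)-f(m)\|^2=O(s),\qquad k(m)=o(sL^2).$$

\pf{Proof} Put $B(z)=\{j:|x_j^Tz|\ge\eta\sigma L/2\}$ and $\kappa=4\Lambda/(\eta\sigma L)^2$. Condition 1 gives $\min\{|B(z)|,\bar s\}\le\kappa\|z\|^2$, so
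\begin{equation}
|B(z)|\le\kappa\|z\|^2+p\,1\{\kappa\|z\|^2\ge\bar s\}. \label{count}
\end{equation}
In particular the nonrandom set $B_0=B(u(m))$ has size $O(s)$.

For $0<\alpha\le1$ let $A_\alpha=A(m+\alpha\xi)$ and $\Delta_\alpha=f(m+\alpha\xi)-f(m)$. The residual at $m+\alpha\xi$ is $u(m)+\alpha\xi-\Delta_\alpha$. Lemma 1 and Stein's identity give
\begin{equation}
E\|\Delta_\alpha\|^2\le\alpha E\ip\xi{\Delta_\alpha}\le\sigma^2E|A_\alpha|. \label{fluct}
\end{equation}
Every selected column has inner product $\pm\lambda$ with the residual, so
$$A_\alpha\subset B_0\cup\{j:|x_j^T\xi|\ge(1+\eta)\sigma L\}\cup B(\Delta_\alpha).$$
The middle set has expected size at most $2p\exp\{-(1+\eta)^2L^2/2\}=o(s)$.

Suppose that $E\|\Delta_\alpha\|^2\le sL^2$. The norm $\|\Delta_\alpha\|$ is $1$-Lipschitz in $\xi$, and $(\bar s/\kappa)/(sL^2)\to\infty$. So for large $p$, concentration gives
$$\Pr(\kappa\|\Delta_\alpha\|^2\ge\bar s)\le\exp(-sL^2)\le p^{-2},$$
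where we used $s\log(p/s)\ge\log p$ for $1\le s\le p/e$. By (\ref{count}) and (\ref{fluct}),
$$E|A_\alpha\setminus B_0|\le o(s)+\kappa\sigma^2E|A_\alpha|.$$
Since $\kappa\to0$, we conclude that
\begin{equation}
E|A_\alpha|=O(s),\qquad E|A_\alpha\setminus B_0|=o(s),\qquad E\|\Delta_\alpha\|^2=O(s), \label{boot}
\end{equation}
uniformly in $m$ and in such $\alpha$. Thus for large $p$ the continuous function $\alpha\mapsto E\|\Delta_\alpha\|^2$ takes no value in $(sL^2/2,sL^2]$. It tends to zero with $\alpha$, so the supposition holds at $\alpha=1$, and so does (\ref{boot}).

The weights $\pi(B)=e^{-s}2^{-|B_0|}(s/p)^{|B\setminus B_0|}$ sum to at most $e^{-s}(1+s/p)^p\le1$. With these weights (\ref{code}) gives $E\|P_{A_1}\epsilon\|^2=O(s)+o(s)L^2$. \done

\pf{Proof of Theorem 2} Fix $\eta>0$ and take $i=\lceil(1+2\eta)L\rceil$ and $\lambda=\lambda_i$. Keeping one term of (\ref{path}) gives
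$$R(\mu,\bar q_v)\le R(\mu,q_{\lambda,v})+\log\{i(i+1)\},$$
and the last term is $o(L^2)$. Let $S$ be the support of $\beta$ and put $h=c\beta-\beta'(c\mu)$, so that $Xh=u(c\mu)=cd$. By Lemma 1(a) and the definition of $\phi$,
$$\|Xh\|^2\le\lambda\{\|c\beta\|_1-\|\beta'(c\mu)\|_1\}\le\lambda(\|h_S\|_1-\|h_{S^c}\|_1)\le\lambda\sqrt s\,\|Xh\|/\phi.$$
Hence
\begin{equation}
c\|d\|\le\lambda\sqrt s/\phi. \label{bias}
\end{equation}
By (\ref{ray}) and Lemma 2 the last term of (\ref{oracle}) is $o(sL^2)$, uniformly over $\Theta_s$. The first term is at most
$$\{1+o(1)\}(1+\eta)^2(1+2\eta)^2\,\frac{t\sigma^2}{c^2}\,\frac{s\log(p/s)}{\phi^2}.$$
Choosing random signs on $s$ coordinates shows that $\phi\le1$, so the remainders are negligible in comparison. Since $\eta$ is arbitrary and $\bar q_v$ does not depend on it, the result follows. \done

\pf{Proof of Theorem 3}

{\it Upper bound for replicates.} Condition 1 is immediate. That $\phi\to1$ is standard, and we recall the argument. Given $S$ and $h$ as in Condition 2, split $S^c$ into blocks $T_1,T_2,\ldots$ of size $s$ in decreasing order of $|h_j|$, and let $T=S\cup T_1$. Then
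$$\sum_{l\ge2}\|h_{T_l}\|\le\|h_{S^c}\|_1/\sqrt s\le\|h_S\|_1/\sqrt s\le\|h_T\|.$$
Near isometry gives $\ip{Xh_T}{Xh}\ge(1-2\delta)\|h_T\|^2$, and so $\phi\ge(1-2\delta)/\sqrt{1+\delta}$. Theorem 2 with $v=t$ now gives the upper bound for $\bar q_t$.

For $q_\lambda^\circ$ take $v=t$ and $\lambda$ as in Lemma 2. Then $c=1+t$, and $y+t\ty$ is distributed as $c\mu+\xi$. By (\ref{bias}), Lemma 2 applies at $m=c\mu$ and gives $E\|\hat\mu-b\|^2=O(s)$. The contribution of $\hat J$ to (\ref{ident}) is at most $\log(1+t)E|A(c\mu+\xi)|=O(s)$. Thus
$$R(\mu,q^\circ_\lambda)\le\frac t2\{\|d\|+O(\sqrt s)\}^2+O(s),$$
and we finish as in the proof of Theorem 2.

{\it Upper bound for new covariates.} Let $t'=t(1+\delta)/(1-\delta)$, and let $\ell'_A$ be (\ref{loss}) with $t'$ in place of $t$. Suppose $|A|\le\bar s$. For $h$ supported on $A\cup S$ we have $\|\tilde Xh\|^2\le t'\|Xh\|^2$. So there is a matrix $G$ with $GG^T\preceq t'I$ and $GXh=\tilde Xh$ for all such $h$. Consider the operation of multiplying by $G$ and adding independent $N(0,I-GG^T/t')$ noise. It carries $N(X\beta,I/t')$ to $N(\tilde X\beta,I)$, and it carries $N(P_Ay,P_A+I/t')$ to the new $q_A$. By the data processing inequality, the loss of the new $q_A$ is at most $\ell'_A$.

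If $|A|>\bar s$, the density used is $\sum_B\pi_0(B)q_B$. Its loss is at most $\log\{1/\pi_0(S)\}+\ell'_S$, where the first term is $O(sL^2)$ and $E\ell'_S=O(s)$.

Now follow the proof of Theorem 1 with $t'$ in place of $t$ and with $v=t$. Inequality (\ref{var}) involves the densities $q_A$ only through their losses. It therefore remains valid with $\ell'_A$ in place of $\ell_A$, after adding
$$O(sL^2)\Pr\{|A(W)|>\bar s\}+O(s).$$
This is $o(sL^2)$ by Lemma 2 and Markov's inequality. Since $t'\to t$, the proof of Theorem 2 gives the required bound.

{\it Lower bound.} It suffices to treat new covariates, since replicates are equivalent to $\tilde X=\sqrt tX$. Let $X_+$ be $X$ stacked on $\tilde X$ and divided by $\sqrt{1+t}$. It is nearly isometric. Let $S$ be uniformly distributed over sets of size $s$, and put $\beta^*=(1+3\eta)L\,1_S$ and $\beta=\beta^*/\sqrt{1+t}$. Given $S$, the stacked data $y_+$ have distribution $N(X_+\beta^*,I)$. Writing $\mathcal I$ for mutual information, the Bayes risk of any predictive density is at least
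$$\mathcal I(S;\ty\mid y)=\mathcal I(S;y_+)-\mathcal I(S;y).$$
Comparison with $N(0,I)$ gives
$$\mathcal I(S;y)\le\tfrac12E\|X\beta\|^2\le(1+\delta)(1+3\eta)^2\,\frac{s\log(p/s)}{1+t}.$$

On any set of at most $s$ coordinates, the vector $X_+^TX_+\beta^*-\beta^*$ has norm at most $\delta\|\beta^*\|=o(\sqrt sL)$. So only $o(s)$ of its entries exceed $\eta L$ in absolute value. Let
$$\hat S=\{j:(X_+^Ty_+)_j>(1+3\eta/2)L\}.$$
Apart from those $o(s)$ coordinates, a member of $S$ is missed with probability $o(1)$, and a nonmember is included with probability at most $\exp\{-(1+\eta/2)^2L^2/(2+2\delta)\}=o(s/p)$. Hence $E|\hat S\triangle S|=o(s)$.

The entropy of $S$ given $y_+$ is at most the entropy of $\hat S\triangle S$. Using the weights $e^{-s}(s/p)^{|B|}$, the latter is at most $s+o(s)\log(p/s)$. Since $\log\binom ps\ge s\log(p/s)$, we get $\mathcal I(S;y_+)\ge\{1-o(1)\}s\log(p/s)$. Subtracting and letting $\eta\to0$ completes the proof. \done

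\pf{Proof of Theorem 4} In both parts we may pass to a subsequence along which the maximum risk is $O(sL^2)$.

(a) By (\ref{loss}), $E|\hat A|=O(sL^2)$ uniformly over $\Theta_s$. Fix $\eta\in(0,1)$, let $\theta=(1-\eta)L$, and write $\Pr_T$ for probability under $\beta=\theta1_T$. Let $|T|=s-1$ and $j\notin T$. On the event $y_j\le\theta+\eta L/2$, the likelihood ratio $\exp(\theta y_j-\theta^2/2)$ is at most $(p/s)^{1-\eta}$. Hence
$$\Pr\nolimits_{T\cup\{j\}}(j\in\hat A)\le o(1)+(p/s)^{1-\eta}\Pr\nolimits_T(j\in\hat A).$$
The average of the right side over $j\notin T$ is $o(1)+O\{(s/p)^\eta L^2\}=o(1)$. So if $S$ is a uniformly distributed set of size $s$, then $E|S\setminus\hat A|=\{1-o(1)\}s$. By (\ref{loss}) the Bayes risk is at least $\{1-o(1)\}st\theta^2/2$. Let $\eta\to0$.

(b) The density $q_{\lambda,v}$ is a product over coordinates. In one coordinate with mean $\theta$, write $y\sim N(\theta,1)$ for the observation and $x\sim N(\sqrt t\theta,1)$ for the rescaled future observation. The predictive distribution of $x$ is
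$$\{1-w(y)\}N(0,1)+w(y)N(\sqrt ty,1+t),\qquad w(y)=\Pr(|y+\sqrt vZ|>\lambda\mid y).$$
Let $\rho(\theta)\ge0$ be its risk, and let $U$ be the ratio of its density to the $N(0,1)$ density. Then
$$U\ge\frac{w(y)}{\sqrt{1+t}}\exp\Big\{\frac{x^2}2-\frac{(x-\sqrt ty)^2}{2(1+t)}\Big\}.$$
At $\theta=0$ we have $EU=1$, so
$$\rho(0)=E(U-1-\log U)\ge(1-\log2)\Pr(U\ge2).$$
Since $\rho(0)=O(sL^2/p)\to0$, these two displays force $\lambda\to\infty$.

Put $(y,x)=\lambda(\omega_1,\omega_2)$. Uniformly on compact subsets of $\{0<\omega_1<1\}$,
$$\log U\ge-\frac{\lambda^2}2\{F(\omega)+o(1)\},\qquad F(\omega)=\frac{(1-\omega_1)^2}v+\frac{(\omega_2-\sqrt t\omega_1)^2}{1+t}-\omega_2^2.$$
At $\omega^\circ=(1,\sqrt t)/c$ we have $F=0$ and $\nabla F=-(2/c)(\sqrt{t/v},\sqrt t)$. As $v\ne t$, this gradient is not parallel to $\omega^\circ$, so some direction decreases both $F$ and $\|\omega\|^2$. Hence there are a constant $0<\gamma<(1+t)/c^2$ and a closed disc near $\omega^\circ$ on which $F<0$ and $\|\omega\|^2\le\gamma$. It follows that $\rho(0)\ge\exp[-\{\gamma+o(1)\}\lambda^2/2]$, and therefore
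$$\lambda^2/2\ge\{1-o(1)\}\gamma^{-1}\log(p/s).$$

Now take $\theta=\lambda/c$. The predictive density is at most $\exp(-x^2/2)+2\exp\{-(\lambda-|y|)_+^2/(2v)\}$, so
$$\rho(\theta)\ge\tfrac12E\min\{x^2,(\lambda-|y|)_+^2/v\}-O(1).$$
After division by $\lambda^2$, both terms in the minimum converge in probability to $t/c^2$. By Fatou's lemma $\rho(\theta)\ge\{1-o(1)\}t\lambda^2/(2c^2)$. The risk at a vector with $s$ entries equal to $\theta$ is thus at least $\{1-o(1)\}\{t/(c^2\gamma)\}s\log(p/s)$, and $t/(c^2\gamma)>\tau$. \done

\pf{Proof of Theorem 5} We first identify the selected model. Let $\theta^*$ minimize $\sum_jg_j(\theta_j)$ over $H$, where the $g_j$ are convex and differentiable, and let $A^*$ be its support. Then $A^*$ is hereditary. For any hereditary $A$ and small $\alpha>0$, both $\theta^*+\alpha1_{A\setminus A^*}$ and $\theta^*-\alpha1_{A^*\setminus A}$ lie in $H$. Therefore
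$$\sum_{A^*\setminus A}g_j'(0)\le\sum_{A^*\setminus A}g_j'(\theta_j^*)\le0\le\sum_{A\setminus A^*}g_j'(0),$$
so $A^*$ minimizes $\sum_Ag_j'(0)$ over hereditary sets. Thus (\ref{garotte}) selects the hereditary set that maximizes $\sum_A(z_j^2-\lambda^2)$, which is unique for almost every $z$.

Consider the norm of Micchelli {\it et al.} (2013),
$$\Omega(\beta)=\inf_{\theta\in H}\tfrac12\sum_j(\beta_j^2/\theta_j+\theta_j),$$
with $0/0=0$; see also Obozinski and Bach (2012). Rescale $\theta$ by $\lambda$ and minimize (\ref{proj}) over $\beta$ first. This gives $\beta_j'(z)=z_j\theta_j/(1+\theta_j)$, where $\theta$ minimizes $\sum_j\{z_j^2/(1+\theta_j)+\lambda^2\theta_j\}$ over $H$. The derivatives at zero are again $\lambda^2-z_j^2$. So this norm and (\ref{garotte}) select the same model almost everywhere, and Theorem 1 applies.

Let $v=t$, $L=(2\log D)^{1/2}$ and $\lambda=\sigma\lceil(1+2\eta)L\rceil$. Let $\mu$ be supported in a hereditary set $S$ with $|S|\le s$. By the formula for $\beta'$, the vectors $b$, $d$ and $m_M$ are supported in $S$. Since $cd\in K$, taking $\theta$ constant on $S$ and zero elsewhere gives
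$$\|cd\|^2\le\lambda\Omega(cd)\le\lambda\sqrt s\,\|cd\|.$$
Thus (\ref{bias}) holds with $\phi=1$.

It remains to bound $k(m)$ for $m$ supported in $S$. Put $A=A(m+\xi)$ and $B=A\setminus S$. As $A\cap S$ is hereditary, the maximizing property of $A$ gives $\|\xi_B\|^2\ge\lambda^2|B|$. For a fixed set of size $l$ and large $D$, concentration bounds the probability of this event by $D^{-(1+2\eta)l}$.

We count the sets $B$ of size $l$, disjoint from $S$, for which $S\cup B$ is hereditary. Start a list with the parentless predictors and the children of members of $S$. Scan the list, and at the first occurrence of each member of $B$, mark it and append its children. Every member of $B$ is eventually marked, and the marked positions determine $B$. The number of such sets is therefore at most
$$\binom{(s+l+1)D}l\le e^{s+1}(eD)^l.$$
Hence for large $D$,
$$E\,D^{\eta|B|}\le1+e^{s+1}\sum_{l\ge1}(eD^{-\eta})^l\le e^{s+2},$$
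and so $E|B|\log D\le(s+2)/\eta$. The weights $\pi(A)=(2e)^{-s-1}(2eD)^{-|A\setminus S|}$ on hereditary sets sum to at most one, so (\ref{code}) gives $k(m)=O(s)$. The upper bound now follows as in the proof of Theorem 2.

If $D$ predictors have no parent, the parameter set contains every $s$-sparse vector on those predictors. The lower bound of Theorem 3, applied to these $D$ orthonormal columns, is $\{1-o(1)\}\tau s\log(D/s)$. This matches the upper bound when $\log s=o(\log D)$. \done

\section*{References}

\bib Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. {\it Constr. Approx.}, 28, 253--263.

\bib Bardsley, J.M., Solonen, A., Haario, H. and Laine, M. (2014). Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. {\it SIAM J. Sci. Comput.}, 36, A1895--A1910.

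\bib Buckland, S.T., Burnham, K.P. and Augustin, N.H. (1997). Model selection: an integral part of inference. {\it Biometrics}, 53, 603--618.

\bib Dupuis, J.A. and Robert, C.P. (2003). Variable selection in qualitative models via an entropic explanatory power. {\it J. Statist. Plan. Inf.}, 111, 77--94.

\bib Fong, E., Holmes, C. and Walker, S.G. (2023). Martingale posterior distributions. {\it J. Roy. Statist. Soc. B}, 85, 1357--1391.

\bib Hahn, P.R. and Carvalho, C.M. (2015). Decoupling shrinkage and selection in Bayesian linear models: a posterior summary perspective. {\it J. Amer. Statist. Assoc.}, 110, 435--448.

\bib Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. {\it IEEE Trans. Inform. Theory}, 52, 3396--3410.

\bib Micchelli, C.A., Morales, J.M. and Pontil, M. (2013). Regularizers for structured sparsity. {\it Adv. Comput. Math.}, 38, 455--489.

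\bib Mukherjee, G. and Johnstone, I.M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. {\it Ann. Statist.}, 43, 937--961.

\bib Mukherjee, G. and Johnstone, I.M. (2022). On minimax optimality of sparse Bayes predictive density estimates. {\it Ann. Statist.}, 50, 81--106.

\bib Nott, D.J. and Leng, C. (2009). Bayesian projection approaches to variable selection and exploring model uncertainty. arXiv:0901.4605.

\bib Obozinski, G. and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.

\bib Pal, S. and Ghosal, S. (2024a). Coverage of credible sets for regression under variable selection. arXiv:2406.13938.

\bib Pal, S. and Ghosal, S. (2024b). Bayesian high-dimensional linear regression with sparse projection-posterior. Preprint.

\bib Piironen, J., Paasiniemi, M. and Vehtari, A. (2020). Projective inference in high-dimensional problems: prediction and feature selection. {\it Electron. J. Statist.}, 14, 2155--2197.

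\bib Raftery, A.E. and Zheng, Y. (2003). Discussion: performance of Bayesian model averaging. {\it J. Amer. Statist. Assoc.}, 98, 931--938.

\bib Rigollet, P. and Tsybakov, A.B. (2012). Sparse estimation by exponential weighting. {\it Statist. Sci.}, 27, 558--575.

\bib Ro\v{c}kov\'a, V. (2023). Adaptive Bayesian predictive inference for sparse high-dimensional regression. arXiv:2309.02369.

\bib Roos, T. and Rissanen, J. (2008). On sequentially normalized maximum likelihood models. In {\it Workshop on Information Theoretic Methods in Science and Engineering}, Tampere.

\bib Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. {\it Ann. Statist.}, 44, 1038--1068.

\bib Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. Roy. Statist. Soc. B}, 58, 267--288.

\bib Tran, M.-N., Nott, D.J. and Leng, C. (2012). The predictive lasso. {\it Statist. Comput.}, 22, 1069--1084.

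\bib van de Geer, S.A. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the lasso. {\it Electron. J. Statist.}, 3, 1360--1392.

\bib Yuan, M., Joseph, V.R. and Zou, H. (2009). Structured variable selection and estimation. {\it Ann. Appl. Statist.}, 3, 1738--1757.

\bib Zhai, P.S. and Ro\v{c}kov\'a, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.

\bib Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. {\it J. Amer. Statist. Assoc.}, 109, 1495--1516.

\end{document}
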